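# Feature Screening after Differencing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Time series are often differenced before their features are screened. Differencing preserves a linear link but not a nonlinear one, and we determine what is lost. We assume $n$ independent differenced observations, $n\le p\le e^{cn}$ features, sub-Gaussian errors, bounded links of Besov smoothness $s$, and a smooth positive density on the unit square for two consecutive values of a covariate. Some links are hidden: their regression function vanishes after differencing. For serially independent covariates whose density differs at the two endpoints, we count the hidden links through the complex zeros of the moment generating function. We then find, for two families of designs, the order of the smallest signal that any method can screen from differenced data. For symmetric designs it is $(\log p/n)^{s/(4s+1)}$, whereas the square of this quantity suffices if only the response is differenced. Under a boundary asymmetry condition the rate can be faster. When $\log p=n^{o(1)}$, it then has a phase transition at $s=3/4$, and a second one at $s=5/4$ exactly when a hidden link exists. One Haar screening score, which uses neither the smoothness nor the design density, attains the optimal rate in both families.

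## 1. Introduction

When a regression has far more covariates than observations, it is usual to rank them by a marginal utility and discard most of them. Fan and Lv (2008) used the Pearson correlation for this purpose. Hall and Miller (2009) and Fan, Feng, and Song (2011) used nonparametric fits of the marginal regression function, and Li, Zhong, and Zhu (2012) used distance correlation. Fonseca, Morettin, and Pinheiro (2024) estimated the norm of the marginal regression function by warped wavelets, in order to capture very irregular links.

These methods are designed for independent observations. Hence, in their study of ozone concentration, Fonseca, Morettin, and Pinheiro (2024, sec. 5) difference the response and most covariates, and then screen the differences. The relations in that study are known to be nonlinear, which raises a question: *which nonlinear features survive differencing, and how strong must they be?*

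### 1.1. Differenced Data

Let $X$ and $X'$ be consecutive values of a covariate with link $f$. The differenced response contains $f(X')-f(X)$, but the screening method sees only $X'-X$. For linear $f$, the first quantity is a multiple of the second. On the other hand, if $X,X'$ are independent and uniform on $[0,1]$ and $f(x)=(x-1/2)^2$, then
$$\mathrm E\{f(X')-f(X)\mid X'-X\}=0 .$$
Any population utility based on the marginal regression function treats this feature as noise.

The closest work we know is Raymaekers and Rousseeuw (2024). They ask when independence of the pairwise differences of two variables implies independence of the variables. Their results are qualitative and do not concern regression functions. Nonparametric panel methods also difference the response, but keep the levels of the covariates (Henderson, Carroll, and Li 2008). Optimal detection rates are known for directly observed signals (Ingster and Suslina 2003) and for linear inverse problems (Ingster, Sapatinas, and Suslina 2012). They do not settle our question, because here $f$ affects the whole conditional law of the differenced response. We know of no earlier minimax rate for this problem.

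### 1.2. Proposed Method

Algorithm 1 combines two statistics. The first is a Haar energy, in the spirit of wavelet feature screening. The second checks whether the response moves unusually little when the covariate barely moves. That idea comes from difference-based variance estimation (Rice 1984; Müller, Schick, and Wefelmeyer 2003).

---

**Algorithm 1** Haar screening of differences

**Input:** differenced responses $W_i$ and features $D_{ij}\in[-1,1]$, for $i\le n$ ($n$ even) and $j\le p$; threshold $\nu$. Put $L=\log p$.

1. For each $j$ and each $h\in\{1,1/2,1/4,\dots\}$ with $nh^2\ge L$, compute $S_{jh}=\sum_I A_IB_I$. The sum runs over the dyadic intervals $I\subset[-1,1]$ of length $h$, and
$$A_I=\frac{2}{n\sqrt h}\sum_{i\le n/2}W_i\mathbf 1\{D_{ij}\in I\},\qquad B_I=\frac{2}{n\sqrt h}\sum_{i> n/2}W_i\mathbf 1\{D_{ij}\in I\}.$$
2. For each $j$ and each dyadic $h\le1$ with $nh\ge L$, compute
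$$V_{jh}=\frac1n\sum_{i=1}^n\big(\overline{W^2}-W_i^2\big)\mathbf 1\{|D_{ij}|\le h\},\qquad \overline{W^2}=\frac1n\sum_{i=1}^n W_i^2 .$$
3. Let $w_j$ be the largest of the numbers $nS_{jh}/(\sqrt{L/h}+L)$ and $V_{jh}\sqrt{n/(hL)}$.

**Output:** $\hat{\mathcal M}=\{j:\ w_j>\nu\}$.

---

Section 2 describes the links that differencing hides. Section 3 contains the main result: matching upper and lower bounds on the required signal, for the symmetric and tilted designs defined below. Section 4 gives examples and Section 5 concludes. Proofs are in the appendices.

*Notation:* We write $\|\cdot\|$ for Euclidean and Lebesgue $L^2$ norms, and $\|\cdot\|_F$ for the Frobenius norm. The modulus of smoothness is $\omega_r(f,h)=\sup_{0<t\le h}\|\Delta_t^rf\|_{L^2[0,1-rt]}$, where $\Delta_t^r$ is the $r$th forward difference. The Haar projection onto functions constant on dyadic intervals of length $h$ is $\Pi_h$. Positive constants $c,C$ may change between lines and depend only on the quantities $q,\sigma,s,R$ of Section 2.

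## 2. Differenced Regression

We observe $(W_i,D_{i1},\dots,D_{ip})$, $i=1,\dots,n$. For each feature $j$ we assume the marginal model
$$W_i=f_j(X'_{ij})-f_j(X_{ij})+e_{ij},\qquad D_{ij}=X'_{ij}-X_{ij},\tag{1}$$
with the following conditions.

**C1** The pair $(X_{ij},X'_{ij})$ has a density $q$ that is positive and infinitely differentiable on $[0,1]^2$. Its two marginal densities are equal.

**C2** For each $j$, the triples $(X_{ij},X'_{ij},e_{ij})$ are iid over $i$. The error is centered, independent of the pair, and satisfies $\mathrm E\exp(e_{ij}^2/\sigma^2)\le2$, where $\sigma\ge2$ is fixed.

**C3** For fixed $s,R>0$ and $r=\lfloor s\rfloor+1$, we have $\int_0^1 f_j=0$, $\sup|f_j|\le R$, and $\omega_r(f_j,h)\le Rh^s$ for all $h>0$.

The relevant features are $\mathcal M_*=\{j:f_j\ne0\}$. Model (1) results from differencing an additive model with independent features, boundedly many of which are relevant. C1 allows dependence between consecutive values. C2 grants that differencing has produced independent observations, as it does in a two-wave panel. C3 defines a bounded subset of the Besov space $B^s_{2,\infty}$.

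Drop the indices and put $Z=f(X')-f(X)$. Let $J_d=\{x\in[0,1]:x+d\in[0,1]\}$. The density of $D$ is $\pi(d)=\int_{J_d}q(x,x+d)\,dx\asymp1-|d|$, and
$$\mathrm E(W\mid D=d)=\frac{Tf(d)}{\pi(d)},\qquad Tf(d)=\int_{J_d}\{f(x+d)-f(x)\}\,q(x,x+d)\,dx .$$
The space of *hidden links* is
$$\mathcal N=\Big\{f\in L^2[0,1]:\ \int f=0,\ Tf=0\Big\}.$$

We call the design *symmetric* if $q(x,y)=q(1-y,1-x)$ for all $x,y$. We call it *tilted* if
$$q(0,d)\,q(0,1-d)\ne q(d,1)\,q(1-d,1)\quad\text{for all }d\in[0,1].\tag{2}$$
For $q(x,y)=g(x)g(y)$, these conditions read $g(x)\equiv g(1-x)$ and $g(0)\ne g(1)$, respectively.

**Proposition 1.** Assume C1.

(a) For a symmetric design, $\mathcal N$ contains every centered $f\in L^2$ with $f(x)=f(1-x)$.

(b) For a tilted design, $\mathcal N$ has finite dimension and consists of smooth functions.

(c) Let $q(x,y)=g(x)g(y)$ with $g(0)\ne g(1)$, and put $G(z)=\int_0^1e^{zx}g(x)\,dx$. Writing $\operatorname{ord}_z$ for the order of vanishing at $z$,
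$$\dim\mathcal N=\frac12\sum_{z\in\mathbb C}\min\{\operatorname{ord}_zG,\ \operatorname{ord}_{-z}G\}.\tag{3}$$
In particular, $\mathcal N=\{0\}$ if $g$ is also monotone.

*Proof.* See Appendix B. □

Symmetric factors of a transform, which (3) counts, are also the obstruction to recovering a signal from its Fourier phase (Hayes, Lim, and Oppenheim 1980; Delaigle and Hall 2016). The location of the zeros for monotone $g$ goes back to Pólya (1918).

## 3. Feature Screening via Differenced Data

Recall that $L=\log p$, and define
$$a_n=\Big(\frac Ln\Big)^{\frac{s}{4s+1}},\qquad b_n=\max\Big\{\Big(\frac{\sqrt L}{n}\Big)^{\frac{2s}{4s+5}},\ \Big(\frac Ln\Big)^{\frac{s}{2s+2}}\Big\},$$
$$\rho_n=\begin{cases}a_n,&\text{symmetric design},\\ \min(a_n,b_n),&\text{tilted design with }\mathcal N=\{0\},\\ \max\{\min(a_n,b_n),\,(L/n)^{1/4}\},&\text{tilted design with }\mathcal N\ne\{0\}.\end{cases}$$
Throughout this section $n$ is even and
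$$2\le n\le p,\qquad \log p\le c_0n,\tag{4}$$
where $c_0=c_0(q,\sigma,s,R)>0$ is sufficiently small. In particular, $n$ is large.

**Proposition 2.** Assume C1–C3 and (4), with a symmetric or tilted design. There are constants $\nu,\kappa$, depending only on $q,\sigma,s,R$, such that if $\|f_j\|\ge\kappa\rho_n$ for all $j\in\mathcal M_*$, then Algorithm 1 satisfies
$$P(\hat{\mathcal M}=\mathcal M_*)\ge1-1/p .$$
For any design satisfying C1, the same holds with $a_n$ in place of $\rho_n$.

*Proof.* See Appendix C. □

No other use of the differenced data improves this order, even if it may retain $\sqrt p$ features.

**Proposition 3.** Assume (4), and let $q$ be a symmetric or tilted design satisfying C1. There is $c>0$ with the following property. Let $\tilde{\mathcal M}$ be any set of at most $\sqrt p$ features computed from the differenced data, possibly using $q,\sigma,s,R$. Then some model satisfying C1–C3 has a single relevant feature $j$, with $\|f_j\|\ge c\rho_n$, and
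$$P(j\in\tilde{\mathcal M})\le1/2 .$$
For any design satisfying C1, the same holds with $\min(a_n,b_n)$ in place of $\rho_n$.

*Proof.* See Appendix D. □

Table 1 displays the resulting exponents. Note that $a_n\le b_n$ whenever $s\le1/2$. The same is true for large $n$ if $s<3/4$ and $\log p=n^{o(1)}$. In these cases $a_n$ is the optimal rate for every design satisfying C1.

**Table 1.** The exponent $\alpha$ in $\rho_n=n^{-\alpha+o(1)}$ when $\log p=n^{o(1)}$.

| Design | $s\le 3/4$ | $3/4\le s\le5/4$ | $s\ge5/4$ |
|---|---|---|---|
| Symmetric | $s/(4s+1)$ | $s/(4s+1)$ | $s/(4s+1)$ |
| Tilted, $\mathcal N\neq\{0\}$ | $s/(4s+1)$ | $2s/(4s+5)$ | $1/4$ |
| Tilted, $\mathcal N=\{0\}$ | $s/(4s+1)$ | $2s/(4s+5)$ | $2s/(4s+5)$ |

Informally, a link of size $\rho$ can oscillate on the scale $h=\rho^{1/s}$. About $nh$ observations have $|D|\le h$, and their variance is reduced by about $\rho^2$. This is visible when $nh\rho^4\gtrsim L$, which gives $a_n$. For a tilted design, $T$ acts like one integration. This gives $b_n$, whose exponent $2s/(4s+5)$ is that of an inverse problem of degree one (Ingster, Sapatinas, and Suslina 2012).

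The next result shows how much is gained by keeping the levels of the covariates.

**Proposition 4.** Assume C1–C3 and (4), and suppose that the $X'_{ij}$ are also observed. There are a constant $\kappa$ and a rule, depending on $q,\sigma,s,R$, that recovers $\mathcal M_*$ with probability at least $1-1/p$ whenever $\|f_j\|\ge\kappa a_n^2$ for all $j\in\mathcal M_*$.

*Proof.* See Appendix E. □

## 4. Examples

*Uniform marginals.* The density $q(x,y)=1+\vartheta(2x-1)(2y-1)$, with $|\vartheta|<1$, is symmetric. Every link that is even about $1/2$ is hidden, and the optimal rate is $a_n$. No amount of smoothness makes it faster than $(L/n)^{1/4}$.

*A monotone density.* Let $X,X'$ be independent with density $g(x)=1/2+x$. By Proposition 1, no link is hidden. The last row of Table 1 applies, and the exponent tends to $1/2$ as $s\to\infty$.

*An asymmetric density with a hidden link.* Now take $g(x)=1/2+x+\sin(2\pi x)/\pi$, which has the same endpoint values. Here $G(\pm2\pi i)=0$, so $\mathcal N\ne\{0\}$ and the exponent stops at $1/4$.

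## 5. Conclusion

Differencing a covariate can erase its marginal regression on the response. It can also raise the signal needed by every screening method by a power of $n$. Under C1–C3 and (4), we found the exact order of that signal for symmetric and tilted designs.

For analyses such as the ozone study, the results suggest keeping the covariates in levels when they are stationary. When only differences are used, a variance score should accompany the regression score.

Two cases are not settled here. For designs that are neither symmetric nor tilted, we only place the rate between $\min(a_n,b_n)$ and $a_n$. Dependence between the differenced observations, as with overlapping differences of a single series, is excluded by C2.

## Appendix A. Auxiliary Lemmas

Put $v_h(f)=P(|D|\le h)\,\mathrm EZ^2-\mathrm E[Z^2\mathbf 1\{|D|\le h\}]$.

**Lemma 1.** Assume C1.

(a) For each $\varepsilon\in(0,1)$ there is $\delta\in(0,\varepsilon]$ with the following property. If $f$ satisfies C3, $0<\tau\le\min(1,\|f\|)$ and $h\le\delta\tau^{1/s}$, then $\omega_1(f,h)\le\varepsilon\|f\|$.

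(b) There is $\varepsilon_0\in(0,1)$ such that $v_h(f)\ge ch\|f\|^2$ whenever $\int f=0$, $h\le1$ and $\omega_1(f,h)\le\varepsilon_0\|f\|$.

*Proof.* (a) With $t_0=\tau^{1/s}$,
$$\omega_r(f,t)\le\min(Rt^s,2^r\|f\|)\le C\|f\|\min\{(t/t_0)^s,1\}.$$
This suffices if $r=1$. For $r\ge2$, Marchaud's inequality (DeVore and Lorentz 1993, chap. 2, sec. 8) states that
$$\omega_1(f,h)\le Ch\Big\{\int_h^1\omega_r(f,t)t^{-2}dt+\|f\|\Big\}.$$
At $h=\delta t_0$, the right side is at most $C\|f\|[\int_1^\infty\min\{(\delta u)^s,1\}u^{-2}du+\delta]$. The bracket tends to zero with $\delta$.

(b) We have $\mathrm EZ^2\ge2\|f\|^2\min q$ and $P(|D|\le h)\ge h\min q$. On the other hand, $\mathrm E[Z^2\mathbf 1\{|D|\le h\}]\le2h\,\omega_1(f,h)^2\max q$. □

**Lemma 2.** Assume C1 and (2). Then $\mathcal N$ has finite dimension and consists of smooth functions. Moreover, for centered $f\in L^2$ and dyadic $h\le1/2$,
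$$\|\Pi_hTf\|\ge h\{c\operatorname{dist}(f,\mathcal N)-C\omega_1(f,2h)-Ch\|f\|\}.$$

*Proof.* For $0<d<1$,
$$Tf(d)=\int_d^1f(x)q(x-d,x)\,dx-\int_0^{1-d}f(x)q(x,x+d)\,dx.\tag{5}$$
The same formula, with the arguments of $q$ exchanged, gives $-Tf(-d)$. Differentiating (5), we obtain $(Tf)'=Uf+Kf$ on $(0,1)$, where
$$Uf(d)=-q(0,d)f(d)+q(1-d,1)f(1-d),$$
$$Kf(d)=-\int_d^1f(x)\,\partial_1q(x-d,x)\,dx-\int_0^{1-d}f(x)\,\partial_2q(x,x+d)\,dx .$$
For every integer $m\ge0$, $K$ maps the Sobolev space $H^m$ boundedly into $H^{m+1}$. In particular, it is compact on $L^2$. The pair $(Uf(d),Uf(1-d))$ is obtained from $(f(d),f(1-d))$ by a smooth matrix whose determinant is the difference of the two sides of (2). Thus $U$ is boundedly invertible on each $H^m$, and
$$\|f\|\le C\|(Tf)'\|+C\|Kf\| .$$

Peetre's lemma says that a bounded operator between Hilbert spaces that satisfies such an estimate, with $K$ compact, has finite-dimensional kernel and closed range (Lions and Magenes 1972, chap. 2, sec. 5). Apply it to $f\mapsto(Tf)'\in L^2(-1,1)$ on centered functions. Since $Tf(\pm1)=0$, the kernel is $\mathcal N$. Hence
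$$\|(Tf)'\|\ge c\operatorname{dist}(f,\mathcal N).\tag{6}$$
Elements of $\mathcal N$ satisfy $f=-U^{-1}Kf$, so they belong to every $H^m$.

Let $u=Tf$. On a unit interval we have $\|v-\Pi_hv\|\le\omega_1(v,h)$ for any $v\in L^2$. The formula for $u'$ on each half of $[-1,1]$ therefore gives
$$\|u'-\Pi_{2h}u'\|\le C\omega_1(f,2h)+Ch\|f\|.\tag{7}$$

For a dyadic interval $J$ of length $2h$, let $\lambda_J$ be the tent function of height one on $J$. Let $\Lambda v$ be the step function equal to $h^{-1}\int v\lambda_J$ on $J$. Then $\Lambda$ has norm at most $2$ and fixes the range of $\Pi_{2h}$. The averages of $u$ over the two halves of $J$ differ by $\int u'\lambda_J$. Using $x^2+y^2\ge(x-y)^2/2$, we get
$$\|\Pi_hu\|\ge\frac h2\|\Lambda u'\|\ge\frac h2\big\{\|u'\|-3\|u'-\Pi_{2h}u'\|\big\}.$$
Now apply (6) and (7). □

**Lemma 3.** Assume C1–C3 and (4), and put $\theta_{jh}=\|\Pi_hTf_j\|$. With probability at least $1-1/p$, all statistics in Algorithm 1 satisfy
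$$|S_{jh}-\theta_{jh}^2|\le\frac{\theta_{jh}^2}{2}+C\frac{\sqrt{L/h}+L}{n},\qquad |V_{jh}-v_h(f_j)|\le C\sqrt{\frac{hL}{n}} .$$

*Proof.* Fix $j$ and $h$. The density $\pi$ is bounded, and $\mathrm E(|W|^m\mid D)\le C^mm^{m/2}$. The vectors $\mathbf A=(A_I)$ and $\mathbf B=(B_I)$ are independent. Their common mean $\mathbf a$ has norm $\theta_{jh}$.

For a unit vector $\mathbf v$, the variable $\zeta=Wh^{-1/2}\sum_Iv_I\mathbf 1\{D\in I\}$ satisfies $\mathrm E|\zeta|^m\le C^mm!\,h^{-(m-2)/2}$ for $m\ge2$. By Bernstein's inequality, for $x\le Cnh$,
$$P\{|\langle\mathbf A-\mathbf a,\mathbf v\rangle|>C\sqrt{x/n}\}\le2e^{-x},\tag{8}$$
and the same holds for $\mathbf B$.

Since $nh^2\ge L\ge1$, we may take $x=4L+(2/h)\log5$. A union bound over a $1/2$-net of the unit sphere, of size at most $5^{2/h}$, gives
$$\|\mathbf B-\mathbf a\|\le C\sqrt{(L+1/h)/n}.$$
Next write $S_{jh}-\theta_{jh}^2=\langle\mathbf A-\mathbf a,\mathbf B\rangle+\langle\mathbf a,\mathbf B-\mathbf a\rangle$. Apply (8) with $x=4L$ to both terms, conditioning on $\mathbf B$ in the first. This yields
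$$|S_{jh}-\theta^2_{jh}|\le C\sqrt{L/n}\,\big\{\theta_{jh}+\sqrt{(L+1/h)/n}\big\},$$
which implies the first claim.

When $nh\ge L$, Bernstein's inequality with $x=4L$ bounds the errors of the sample means of $\mathbf 1\{|D|\le h\}$ and $W^2\mathbf 1\{|D|\le h\}$ by $C\sqrt{hL/n}$. It bounds the error of $\overline{W^2}$ by $C\sqrt{L/n}$. The second claim follows because $\mathrm E(W^2\mid D)=\mathrm E(Z^2\mid D)+\mathrm Ee^2$.

The total failure probability is at most $12p^{-4}\cdot p(1+\log_2n)\le1/p$. □

## Appendix B. Proof of Proposition 1

*Proof.* In (a), the map $(x,y)\mapsto(1-y,1-x)$ preserves $q$ and $y-x$, and changes the sign of $f(y)-f(x)$. Part (b) is contained in Lemma 2.

For (c), let $H(z)=\int_0^1e^{zx}f(x)g(x)\,dx$. By independence,
$$\int e^{zt}\,Tf(t)\,dt=H(z)G(-z)-H(-z)G(z).$$
So $Tf=0$ if and only if $H/G$ is even. Integrating by parts twice gives, as $|z|\to\infty$,
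$$zG(z)=g(1)e^z-g(0)+O\{(1+|e^z|)/|z|\}.$$
The real parts of the large zeros of $G$ thus tend to $\log\{g(0)/g(1)\}\ne0$. Hence the right side $N$ of (3) is finite. The expansion also gives $|G(z)|\ge c(1+|e^z|)/|z|$ on the circles $|z|=(2m+1)\pi$ for large integers $m$. Therefore $H/G=O(|z|)$ on these circles.

Let $P$ be the monic polynomial with a zero of order $\min\{\operatorname{ord}_zG,\operatorname{ord}_{-z}G\}$ at each $z$. Since $G(0)=1$, it is even, and it is real of degree $2N$. If $H/G$ is even, then $Q=PH/G$ is entire, even, and $O(|z|^{2N+1})$ on the circles. So $Q$ is a real even polynomial of degree at most $2N$.

Conversely, suppose the transform of a function $u$ on $[0,1]$ vanishes at $z_0$. Its quotient by $z-z_0$ is then the transform of $x\mapsto\int_x^1e^{z_0(y-x)}u(y)\,dy$. By partial fractions, every such $Q$ therefore makes $GQ/P$ the transform of a real function $fg\in L^2[0,1]$. The kernel of $T$ has dimension $N+1$, and removing the constants proves (3).

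Finally, let $g$ be nonincreasing and nonconstant. Then
$$zG(z)=-g(0)+g(1)e^z+\int_0^1e^{zx}|g'(x)|\,dx .$$
For $\operatorname{Re}z\le0$ and $z\ne0$, the sum of the last two terms has modulus strictly less than $g(1)+\int|g'|=g(0)$. So $G$ has no zeros in the closed left half-plane, and $N=0$. The nondecreasing case follows by reflection. □

## Appendix C. Proof of Proposition 2

*Proof.* Work on the event of Lemma 3. If $f_j=0$, then $w_j\le C$, and we take this constant as $\nu$. Let $f=f_j\ne0$ and $\kappa\ge1$. We show that $w_j\ge c\kappa^2-C$ in each of the three cases below. These cases cover all the claims, so a large $\kappa$ completes the proof.

*Case 1: $\|f\|\ge\kappa a_n$.* By Lemma 1(a), there is a dyadic $h\asymp a_n^{1/s}$ with $\omega_1(f,h)\le\varepsilon_0\|f\|$. By (4), $nh\ge L$. Lemmas 1(b) and 3 give
$$w_j\ge c\|f\|^2\sqrt{nh/L}-C.\tag{9}$$
This is at least $c\kappa^2-C$, since $a_n^{4+1/s}=L/n$.

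*Case 2: the design is tilted, $\|f\|\ge\kappa b_n$, and $\operatorname{dist}(f,\mathcal N)\ge\varepsilon_0\|f\|/4$.* The last condition is automatic if $\mathcal N=\{0\}$. Use Lemma 1(a) with a small $\varepsilon$, followed by Lemma 2. They provide a dyadic $h\asymp b_n^{1/s}$ with $\theta_{jh}\ge ch\|f\|$. As $h^2\ge c(L/n)^{1/(s+1)}$, condition (4) ensures $nh^2\ge L$.

By definition, $nb_n^{2+5/(2s)}\ge\sqrt L$ and $nb_n^{2+2/s}\ge L$. Hence $n\theta_{jh}^2\ge c\kappa^2(\sqrt{L/h}+L)$, and Lemma 3 gives the claim.

*Case 3: the design is tilted, $\|f\|\ge\kappa(L/n)^{1/4}$, and $\operatorname{dist}(f,\mathcal N)<\varepsilon_0\|f\|/4$.* Since $\mathcal N$ has finite dimension, there is a fixed dyadic $h$ with $\omega_1(f_0,h)\le\varepsilon_0\|f_0\|/2$ for all $f_0\in\mathcal N$. Let $f_0$ be the projection of $f$ on $\mathcal N$. Then
$$\omega_1(f,h)\le\omega_1(f_0,h)+2\|f-f_0\|\le\varepsilon_0\|f\|.$$
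So (9) holds with this fixed $h$, and again $w_j\ge c\kappa^2-C$. □

## Appendix D. Proof of Proposition 3

*Proof.* **Step 1: reduction.** Take independent features. Choose the relevant index uniformly, draw its link $f$ from a prior, and let $W_i=Z_i+e_i$ with independent $e_i\sim N(0,1)$.

Our priors have $|f|\le\rho\le1/4$. Hence $\mathrm EW=0$ and $\mathrm E\exp(W^2/4)\le\sqrt2\exp(1/8)<2$, so C2 also holds for the irrelevant features. Centering $f$ does not change the data.

Let $P$ be the joint law of $\mathbf W$ and the relevant column $\mathbf D$, averaged over the prior. Let $Q$ be any law under which $\mathbf D$ has the same distribution and is independent of $\mathbf W$. Write $\mathcal K=\mathrm{KL}(P\|Q)$. If $P$ is replaced by $Q$, the data carry no information about the chosen index, which is then retained with probability at most $p^{-1/2}$. By Fano's inequality, under $P$ it is retained with probability at most
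$$2(\mathcal K+\log2)/L.$$
This is at most $1/4$ if $\mathcal K\le L/16$. To prove a lower bound of order $\tau$, it thus suffices to find a prior with $\mathcal K\le L/16$ under which, with probability at least $1/2$, the centered link satisfies C3 and has norm at least $c\tau$.

**Step 2: the priors.** Fix a smooth $\Psi\not\equiv0$ supported in $(-1,1)$, such that $\psi=\Psi'$ satisfies $|\psi|\le1$. Let $\mathcal Z$ consist of those points of a unit Poisson process on $\mathbb R$ that have no other point within distance $2$ (Matérn 1960). With independent fair signs $\eta_z$, set
$$F(u)=\sum_{z\in\mathcal Z}\eta_z\psi(u-z).$$
This process is stationary, centered and nondegenerate. It satisfies $|F|\le1$, and each derivative is bounded by a constant. Its values at points at least $6$ apart are jointly independent.

Let $\varphi$ be the distribution function on $[0,1]$ with density proportional to $\{x(1-x)\}^{-1/4}$. For a target rate $\tau$ and a small constant $\varepsilon$, put
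$$\rho=\varepsilon\tau,\qquad k=\tau^{-1/s},\qquad\psi_z(x)=\psi(k\varphi(x)-z).$$
We use the following four priors. In each of them $k$ is large, by (4).

| Prior | Used when | $\tau$ | $f(x)$ |
|---|---|---|---|
| I | $s<2$ | $\min(a_n,b_n)$ | $\rho\sum_{z\in\mathcal Z\cap[2,k-2]}\eta_z\psi_z(x)$ |
| II | $s\ge2$ | $\min(a_n,b_n)$ | $\rho\sum_{z\in\mathcal Z\cap[k/3,2k/3]}\eta_z\psi_z(x)$ |
| III | symmetric | $a_n$ | $\rho\{F(kx)+F(k-kx)\}/2$ |
| IV | tilted, $\mathcal N\ne\{0\}$ | $(L/n)^{1/4}$ | $\rho f_0(x)$ |

Here $f_0\in\mathcal N$ is fixed, with $\sup|f_0|=1$. The warp $\varphi$ raises the frequency near the endpoints, where the conditional mean is most sensitive. It leaves the amplitude unchanged, because a lower amplitude would show in the conditional variance.

**Step 3: smoothness and size.** Prior IV satisfies C3 for small $\varepsilon$ because $f_0$ is smooth, and its norm is of order $\rho$. For the other priors we show that
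$$\omega_r(f,h)\le C\rho(kh)^s=C\varepsilon h^s.$$
For II and III, this follows from $|f|\le\rho$ and $|f^{(r)}|\le C\rho k^r$.

For I, we have $r\le2$. Let $t(x)=\min(x,1-x)$. On the support of $f$ we have $t(x)\ge ck^{-4/3}$, and hence $|f^{(r)}(x)|\le C\rho\{kt(x)^{-1/4}\}^r$. If $t(x)\ge4h$, then
$$|\Delta_h^rf(x)|\le C\rho\min[1,\{kh\,t(x)^{-1/4}\}^r]\le C\rho(kh)^st(x)^{-s/4}.$$
The last factor is square integrable because $s<2$. The points with $t(x)<4h$ contribute to $\|\Delta_h^rf\|^2$ only if $h\ge ck^{-4/3}$. In that case they contribute at most $C\rho^2h\le C\rho^2h^{s/2}\le C\rho^2(kh)^{2s}$.

To bound the norm, use the interval $\varphi^{-1}([0.4,0.6])$ for I and II, and $[0,1/3]$ for III. On it, $f(x)/\rho$ has mean zero and a fixed positive variance, and values more than $C/k$ apart are independent. The averages of $f/\rho$ and $(f/\rho)^2$ over the interval therefore have variance $O(1/k)$. By Chebyshev's inequality, $\|f-\int f\|\ge c\rho$ with probability at least $1/2$.

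**Step 4: the conditional mean.** Let $\mu_f=Tf/\pi$. It vanishes under III and IV. For I and II, fix $\mathcal Z$ and put
$$\mu_z=T\psi_z/\pi,\qquad\Gamma_{zz'}=\mathrm E\,\mu_z(D)\mu_{z'}(D).$$
We claim that
$$\operatorname{tr}\Gamma\le Ck^{-2},\qquad\|\Gamma\|_F^2\le Ck^{-5}.\tag{10}$$

Let $u_z=\min(z,k-z)\ge2$, $x_z=(u_z/k)^{4/3}$ and $\ell_z=x_z/u_z$. The intervals $I_z=\varphi^{-1}([z-1,z+1]/k)$ are disjoint and have length of order $\ell_z$. On $I_z$ we have $t(x)\asymp x_z$, and the function $b=1/(k\varphi')$ satisfies $b\asymp\ell_z$ and $|b'|\le C/u_z$.

Since $\psi_z(x)=b(x)\frac{d}{dx}\Psi(k\varphi(x)-z)$, integration by parts in (5) gives
$$|T\psi_z(d)|\le C\ell_z\big[\mathbf 1\{|d|\in I_z\}+\mathbf 1\{1-|d|\in I_z\}+u_z^{-1}\mathbf 1\{1-|d|\ge cx_z\}\big].$$
The first two terms bound the boundary terms. The third bounds the remaining integrals, which vanish unless a range of integration meets $I_z$.

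Split $\mu_z$ into three corresponding parts, with Gram matrices $\Gamma^{(1)},\Gamma^{(2)},\Gamma^{(3)}$. Then $\Gamma\preceq3(\Gamma^{(1)}+\Gamma^{(2)}+\Gamma^{(3)})$. The first two matrices are diagonal. Since $\pi(d)\asymp1-|d|$, their entries are at most
$$C\ell_z^3/x_z=Ck^{-8/3}u_z^{-1/3}.$$
For the third,
$$\Gamma^{(3)}_{zz}\le C\ell_z^2u_z^{-2}\log k=Ck^{-8/3}u_z^{-4/3}\log k .$$
The points $z$ are $2$-separated, so
$$\sum u_z^{-1/3}\le Ck^{2/3},\qquad\sum u_z^{-2/3}\le Ck^{1/3},\qquad\sum u_z^{-4/3}\le C.$$
Together with $\|\Gamma^{(3)}\|_F\le\operatorname{tr}\Gamma^{(3)}$, these bounds prove (10). In particular, $\mathrm E\mu_f(D)^2\le C\rho^2k^{-2}$.

**Step 5: higher conditional moments.** Let $F_1,\dots,F_4$ be independent copies of $F(0)$. Define a centered variable $\xi$ and a number $\beta$ as follows:

- for I, $\xi=\rho(F_1-F_2)$ and $\beta=1/k$;
- for III, $\xi=\rho(F_1+F_2-F_3-F_4)/2$ and $\beta=1/k$;
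- for II and IV, $\xi=0$ and $\beta=1$.

We claim that, for every $m\ge2$,
$$\mathrm E\{\mathrm E(Z^m\mid D,f)-\mathrm E\xi^m\}^2\le C\beta(2\rho)^{2m}.\tag{11}$$
This is trivial when $\beta=1$. Otherwise, let $(\tilde X,\tilde X')$ be a conditionally independent copy of $(X,X')$ given $D$, and put $\tilde Z=f(\tilde X')-f(\tilde X)$. The left side of (11) equals
$$\mathrm E(Z^m-\mathrm E\xi^m)(\tilde Z^m-\mathrm E\xi^m).$$

Call the four points *separated* if they, their reflections about $1/2$, and the endpoints $0,1$ are all more than $C/k$ apart. Given separated points, $Z$ and $\tilde Z$ are independent copies of $\xi$ under the prior. Such points contribute zero.

It remains to show that separation fails with probability $O(1/k)$. For failures involving one pair, this holds because $q$ is bounded. A failure involving both pairs confines $\tilde X$, given $(D,X)$, to a set of length $O(1/k)$. The density of $(D,X,\tilde X)$ is at most $C/(1-|d|)$, and $X$ ranges over an interval of length $1-|d|$. So this probability is also $O(1/k)$, which proves (11).

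We now use the moment comparison for Gaussian mixtures (Wu and Yang 2020). For bounded $\zeta$, centered $|\xi|\le1$, and an independent $e\sim N(0,1)$,
$$\mathrm{KL}(\zeta+e\,\|\,\xi+e)\le2\sum_{m\ge1}\frac{(\mathrm E\zeta^m-\mathrm E\xi^m)^2}{m!}.$$
Indeed, by Jensen's inequality the density of $\xi+e$ is at least half the standard normal density. Bounding KL by $\chi^2$ and expanding in Hermite polynomials then gives the inequality.

Apply it, given $(D,f)$, to $\zeta=Z-\mu_f(D)$, and call the divergence $K(D,f)$. The term $m=1$ vanishes, and $|\zeta^m-Z^m|\le m(4\rho)^{m-1}|\mu_f(D)|$. By (11) and Step 4,
$$\mathrm EK(D,f)\le C\{\beta\rho^4+\rho^2\,\mathrm E\mu_f(D)^2\}\le C\beta\rho^4.\tag{12}$$

**Step 6: the divergence.** Under $Q$, let the $W_i$ be iid copies of $\xi+e$. For III and IV, convexity and (12) give $\mathcal K\le Cn\beta\rho^4=C\varepsilon^4L$.

For I and II we also average over the signs. Let $\mathrm D_2=\log(1+\chi^2)$. The Donsker–Varadhan inequality, applied to $\log(dP_2/dP_3)$, gives
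$$\mathrm{KL}(P_1\|P_3)\le2\,\mathrm{KL}(P_1\|P_2)+\mathrm D_2(P_2\|P_3).\tag{13}$$

Condition on $\mathcal Z$ and $\mathbf D$, and define the matrix $M_{iz}=\rho\mu_z(D_i)$. Let $P_\eta$ be the law of $\mathbf W$ given the signs. Its mean is $M\eta$. Let $Q_{\mathbf v}$ be the law of $(v_i+\xi_i+e_i)_{i\le n}$, with independent coordinates.

Write $M=M_1+M_2$ for matrices chosen below. Adding the $\xi_i$ cannot increase $\mathrm D_2$, so the Gaussian formulas give
$$\mathrm D_2(Q_{M\eta}\|Q_{M_2\eta})\le\|M_1\eta\|^2,\qquad\mathrm D_2(\mathrm E_\eta Q_{M_2\eta}\|Q_{\mathbf 0})\le\log\mathrm E\exp(\eta^TM_2^TM_2\eta'),$$
where $\eta'$ is an independent copy of $\eta$. Apply (13) to $(\mathrm E_\eta P_\eta,\mathrm E_\eta Q_{M_2\eta},Q_{\mathbf 0})$. Then use convexity, and apply (13) to $(P_\eta,Q_{M\eta},Q_{M_2\eta})$. We obtain
$$\mathrm{KL}(\mathrm E_\eta P_\eta\|Q_{\mathbf 0})\le4\sum_i\mathrm E_\eta K(D_i,f)+2\|M_1\|_F^2+\log\mathrm E\exp(\eta^TM_2^TM_2\eta').\tag{14}$$

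If $M_2=0$, the last two terms have expectation $2n\rho^2\operatorname{tr}\Gamma$ over $\mathbf D$.

Alternatively, let $\lambda$ run over the eigenvalues of $M^TM$, and let $M_2$ be the part of the singular value decomposition of $M$ with $\lambda\le1/2$. Then $\|M_1\|_F^2\le2\sum_{\lambda>1/2}\lambda^2$. Since $\cosh x\le\exp(x^2/2)$, replacing $\eta'$ and then $\eta$ by standard normal vectors can only increase the last term of (14). That term is thus at most
$$-\frac12\sum_{\lambda\le1/2}\log(1-\lambda^2)\le\sum_{\lambda\le1/2}\lambda^2.$$
The last two terms of (14) are therefore at most $4\|MM^T\|_F^2$. Disjointness of the supports of the $\psi_z$ gives $\sum_z|\mu_z|\le2$. Separating the diagonal and off-diagonal entries,
$$\mathrm E_{\mathbf D}\|MM^T\|_F^2\le\rho^4\{4n\operatorname{tr}\Gamma+n^2\|\Gamma\|_F^2\}.$$

Average (14) over $\mathcal Z$ and $\mathbf D$, and use convexity, (10) and (12). This gives
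$$\mathcal K\le Cn\beta\rho^4+C\min\{n\rho^2k^{-2},\ n^2\rho^4k^{-5}\}.$$
Since $\tau\le b_n$, the minimum is at most $\varepsilon^2L$. For I, $\tau\le a_n$ gives $n\beta\rho^4\le\varepsilon^4L$. For II the same bound holds, because $b_n\le(L/n)^{1/4}$ when $s\ge2$.

A small $\varepsilon$ thus gives $\mathcal K\le L/16$ for all four priors. Priors I and II prove the bound $\min(a_n,b_n)$ for every design. Priors III and IV supply the remaining bounds in the definition of $\rho_n$. □

## Appendix E. Proof of Proposition 4

*Proof.* Let $u(y)=\int_0^1\{f(y)-f(x)\}q(x,y)\,dx$. Then $\|u\|\le C\|f\|$. Because the marginals are equal, $\langle u,f\rangle=\mathrm EZ^2/2\ge c\|f\|^2$. Hence $\theta=\|\Pi_hu\|$ satisfies
$$\theta\|f\|\ge\langle u,\Pi_hf\rangle\ge c\|f\|^2-C\|f\|\,\omega_1(f,h).$$
By Lemma 1(a), there is a dyadic $h\asymp a_n^{2/s}$, not depending on $f$, such that $\theta\ge c\|f\|$ whenever $\|f\|\ge a_n^2$.

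Form $\lceil16L\rceil$ disjoint blocks of observations, each of even size $n_0\asymp n/L$. In each block compute $S_{jh}$, with $X'_{ij}$ in place of $D_{ij}$. The covariance matrices of $\mathbf A$ and $\mathbf B$ are bounded by $C/n_0$ times the identity. So $S_{jh}$ has mean $\theta^2$ and variance at most $C\{\theta^2/n_0+1/(hn_0^2)\}$.

Since $1/(n_0\sqrt h)\asymp a_n^4$, Chebyshev's inequality gives
$$|S_{jh}-\theta^2|\le\theta^2/2+Ca_n^4$$
with probability at least $3/4$. By Hoeffding's inequality, the median over the blocks obeys this bound with probability at least $1-p^{-2}$. For large $\kappa$, selecting the features whose median exceeds $Ca_n^4$ therefore recovers $\mathcal M_*$ with probability at least $1-1/p$. □
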